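\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\score}{score}

\begin{document}
\title{Exhaustive Intervention Search in Linear Causal Bandits Is Essentially Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the running time of causal bandit policies is studied for linear Gaussian structural equation models with one soft intervention per node. Learning the $N$ nodes separately avoids sampling each of the $2^N$ interventions, but schemes such as CSL-UCB still scan all of them in order to select one. We show that, under the randomized strong exponential time hypothesis (SETH), the base of this scan cannot be lowered. For no $\beta<1$ can an optimal intervention be found in worst-case time $2^{\beta N}\poly(N)$, even when the graph and the weights are known exactly, the model is well conditioned, and its depth is $\mathcal{O}((\log\log N)^2)$. The proof is a reduction from satisfiability that spends only $1+\varepsilon$ nodes per Boolean variable. Further, we determine the exponents of the trade-off between computation and regret on well-conditioned models. Under SETH, and up to factors polynomial in $N$ and $\log T$, regret $2^{\delta N}\sqrt{T}$ for all horizons $T$ is attainable with time $2^{\beta N}$ per round if and only if $\beta+2\delta\geq1$. The matching policy needs no knowledge of the graph. The reward gaps in our hard instances are $2^{-o(N)}$ rather than constant.
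\end{abstract}

\section{Introduction}
A causal bandit models sequential experiments on a system whose variables influence one another \cite{lattimore2016}. When any subset of $N$ nodes may be intervened upon, there are $2^N$ arms. In a linear structural equation model (LinSEM), all of these arms are described by $2N$ weight vectors, so that far fewer than $2^N$ samples can suffice. Herein, we ask whether the same structure also saves computation. We first review the available policies and then the available hardness results.

\subsection{Related Work}
For a known graph with maximum in-degree $d$ and depth $L$, and under boundedness assumptions, regret $\tilde{\mathcal{O}}(d^{L+1/2}\sqrt{NT})$ is established in \cite{varici2023}. Unknown graphs are treated in \cite{yan2024}, where a recursion replaces the non-convex optimization over confidence sets; the set of candidate interventions can still be exponentially large. Peng, Zhang and Mitra \cite{peng2024} aim directly at low complexity. Their CSL-UCB scheme learns sub-graphs, guards against false negative edges, and estimates the graph from $t$ samples in time $\mathcal{O}(N^4t+N^3t\log t)$. Its selection step, however, evaluates an index for each of the $2^N$ interventions. The lower bounds in \cite{varici2023,yan2024}, like those for hard interventions in \cite{shahverdi2026}, are statistical, and do not say whether such a step can be avoided.

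Maximizing a bilinear form over signs is NP-hard \cite{poljak1993,alon2006}, and this problem embeds in a LinSEM of depth three. NP-hardness is also known for related products of matrices with diagonal switches \cite{wang2022}, and for a graph identification problem with a choice of column at each node \cite{li2026}. These results leave the exponent open. The bilinear instances, for example, can be solved in time $2^{N/2}\poly(N)$. Lower bounds with the exact base $2$ are known under SETH for problems such as hitting set \cite{cygan2016}, but there the constraints do not count towards the exponent. In a causal bandit, every node counts. We are not aware of an earlier lower bound with an explicit exponent for intervention selection.

Our proof borrows several ideas. Packing clauses into integers by the Chinese remainder theorem, guessing the resulting value and squaring follows Williams \cite{williams2018}; see also Chen \cite{chen2018}. Lemma \ref{lem:share} is a multidimensional form of the device by which Sch\"onhage \cite{schonhage1981} cancels cross terms through prescribed row and column sums. Reading a symbol from other parts of a codeword is the principle of batch codes \cite{ishai2004}, and generating exponentially many points by a short sequence of reflections appears in \cite{bental2001}. Our upper bound combines phased elimination \cite{lattimore2020}, barycentric spanners \cite{awerbuch2008} and the factorization of interventional densities \cite{bravo2023}.

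\subsection{Approach and Contributions}
A tight reduction must represent a formula on $n$ variables with about $n$ nodes. The obstacle is that an intervention bit changes a single column of the weight matrix, and hence multiplies a single number, whereas a Boolean variable occurs in many clauses. There are no spare nodes for copies of variables or for clauses. We show that many products can share the same nodes once a small amount of information about the assignment has been guessed. We also show that the same nodes can verify the guess while barely disturbing the products. Our contributions are as follows.
\begin{enumerate}
\item Satisfiability of sparse $k$-CNF formulas, and its maximization version, is reduced to $2^{\varepsilon n}$ intervention selection problems on at most $(1+\varepsilon)n$ nodes (Theorem \ref{thm:red}). This reduction is unconditional.
\item Under SETH, selecting an optimal intervention takes worst-case time $2^{(1-o(1))N}$ (Theorem \ref{thm:plan}). The true model is part of the input, so no control of false positive or false negative edges can remove this cost.
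\item For well-conditioned models, a lower bound on the trade-off between time and regret is derived under SETH (Theorem \ref{thm:lower}). For regret of order $\sqrt T$ and a fixed time budget per round, it is matched by a policy that does not know the graph (Theorem \ref{thm:upper}).
\end{enumerate}

Section \ref{sec:SM} sets up the model. Section \ref{sec:enc} encodes a formula by a few products, and Section \ref{sec:net} realizes the encoding as a causal model. The consequences for bandit policies appear in Section \ref{sec:sel}, and Section \ref{sec:con} concludes. The longer proofs are collected in the appendices.

\section{System Model}\label{sec:SM}
\subsection{The Causal Bandit Model}
We adopt the model of \cite{peng2024}. An instance has weight matrices $\bm B,\bm B'\in\reals^{N\times N}$ whose supports lie in a common directed acyclic graph. Its \emph{depth} is the length of the longest directed path in the union of the supports. For an intervention $\bm a\in\{0,1\}^N$, column $i$ of $\bm B_{\bm a}$ is taken from $\bm B'$ if $a_i=1$ and from $\bm B$ otherwise. The observation and its mean satisfy
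\begin{equation}
\bm x=\bm B_{\bm a}^\top\bm x+\bm\epsilon,\qquad \bm\mu_{\bm a}=\bm B_{\bm a}^\top\bm\mu_{\bm a}+\bm\nu,
\end{equation}
where $\bm\epsilon\sim\mathcal N(\bm\nu,\mathrm{diag}(\bm\sigma^2))$. Node $N$ gives the reward, and the regret of the interventions $\bm a^1,\dots,\bm a^T$ is
\begin{equation}
R_T\doteq\E\sum_{t=1}^T\Bigl(\max_{\bm a}[\bm\mu_{\bm a}]_N-[\bm\mu_{\bm a^t}]_N\Bigr).
\end{equation}
An instance is \emph{well conditioned} if $\lVert\bm B_{\bm a}\rVert_2\leq1/2$, $|\nu_i|\leq1$ and $1/2\leq\sigma_i\leq2$ for all $\bm a$ and $i$. We write $[K]=\{1,\dots,K\}$, and logarithms have base two.

\subsection{The Computational Model}
A policy is a randomized algorithm that receives $N$, $T$, $\bm\nu$ and the observations, with real numbers rounded to $\poly(N,\log T)$ bits. An \emph{informed} policy also receives $\bm B$, $\bm B'$ and $\bm\sigma$. It only has to work on instances whose parameters have at most $N$ bits each.

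We use SETH \cite{ip2001} in its randomized form: for every $\beta<1$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas on $n$ variables in time $\mathcal O(2^{\beta n})$. We also use the sparsification lemma \cite{ipz2001}: for all $k$ and $\varepsilon>0$ there is a $c$ such that every $k$-CNF formula can be written, in time $2^{\varepsilon n}\poly(n)$, as a disjunction of at most $2^{\varepsilon n}$ $k$-CNF formulas on the same variables with at most $cn$ clauses each.

The following observation shows that no fixed depth can yield the base $2$.

\begin{prop}\label{prop:depth}
Given an instance of depth $L$, an optimal intervention can be found with $2^{NL/(L+1)}\poly(N)$ arithmetic operations.
\end{prop}
\begin{IEEEproof}
Group the nodes by the length of the longest path that ends in them. One group has at least $N/(L+1)$ nodes, and no path meets it twice. The mean reward is a sum over paths, so it is affine in the bits of this group. Enumerate the other bits and optimize these coordinate by coordinate.
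\end{IEEEproof}

\subsection{Switching Networks}
A \emph{switching network} is a sequence of switches. Switch $i$ has a bit $a_i$ and the output
\begin{equation}
z_i=a_i\Bigl(c_{i0}+\sum_{j<i}c_{ij}z_j\Bigr).
\end{equation}
A \emph{wire} is any affine function of the outputs, and one wire $f(\bm a)$ is designated as the value of the network. Forming wires costs no switches. The network has $H$ \emph{levels} if there are $l_i\in[H]$ such that $c_{ij}\neq0$ implies $l_j<l_i$ for $j\geq1$. One switch can \emph{swap} two wires $U,V$: with $z=a(V-U)$, the pair $(U+z,V-z)$ equals $(U,V)$ for $a=0$ and $(V,U)$ for $a=1$.

\begin{lemma}\label{lem:embed}
Consider a network with $N-2$ switches and $H$ levels, in which the $c_{ij}$ and the coefficients of $f$ have magnitude at most $C\geq1$. For $0<\theta\leq1/(2N^2C)$, there is a well-conditioned instance with $N$ nodes, depth at most $H+1$ and $\mathcal N(1,1)$ noise such that $[\bm\mu_{\bm a}]_N=1+\theta^{H+1}f(\bm a)$.
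\end{lemma}
\begin{IEEEproof}
Use a root with mean $\mu_0=1$, one node for each switch, and a reward node. The observational column of switch node $i$ is zero. Its interventional column is the linear form
\begin{equation}
\theta^{l_i}c_{i0}\mu_0+\sum_{j<i}\theta^{l_i-l_j}c_{ij}(\mu_j-\mu_0).
\end{equation}
By induction, $\mu_i=1+\theta^{l_i}z_i$. Both columns of the reward node are formed in the same way from $f$, at level $H+1$. The bits of the root and the reward node have no effect. Every weight is at most $NC\theta\leq1/(2N)$ in magnitude, so $\lVert\bm B_{\bm a}\rVert_2\leq1/2$.
\end{IEEEproof}

\section{Encoding a Formula by a Few Products}\label{sec:enc}
Fix $k$, $c$ and $\varepsilon>0$, and consider a $k$-CNF formula with $n$ variables and at most $cn$ clauses. Throughout the reduction, $n$ is sufficiently large, and implied constants depend only on $k,c,\varepsilon$. A number is \emph{short} if it is a dyadic rational with $\mathcal O(\ell)$ binary digits, where
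\begin{equation}
\ell\doteq n\log\log n/\log^2n .
\end{equation}
Sums of polynomially many short numbers, and products of boundedly many, are short.

\subsection{Arrays and Checks}
Choose a constant $m\geq2$ with $(m+1)(m+2)\leq(1+\varepsilon/2)m^2$, and put $q=2^m$ and $d=2kq$. Choose a constant $K>d$ with
\begin{equation}\label{eq:K}
dq\log(K^d+1)\leq\varepsilon K/4.
\end{equation}
Let $D$ be the least integer with $\binom{D}{\lfloor D/2\rfloor}\geq\log^7n$, and put $b=D^2$. Then $D=\Theta(\log\log n)$ and $b^D=n^{o(1)}$. Let $J$ be the least multiple of $m$ with $mKb^DJ\geq n$. The \emph{cells} are the triples
\begin{equation}
\alpha=(p,\bm i,j)\in[K]\times[b]^D\times[J],
\end{equation}
and $p$ is the \emph{part} of the cell. There are $M=(1+o(1))n/m$ cells.

We place at most $m$ variables in each cell, so that an assignment is represented by an array $\bm y$ with entries in $\{0,\dots,q-1\}$. Let $\Lambda$ be the least power of two exceeding $\max\{b,K^d,3\}$, and write
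\begin{equation}
Y_\alpha\doteq\Lambda^{y_\alpha}.
\end{equation}

A \emph{check} is a vector $\bm w$ of non-negative integer weights on the cells. We use two families.
\begin{itemize}
\item A \emph{line check} has weight one on $b$ cells that differ only in one coordinate of $\bm i$. There are $DM/b$ of them.
\item A \emph{moment check} fixes $(\bm i,j)$ and $e\in\{0,\dots,d-1\}$, and has weight $p^e$ on $(p,\bm i,j)$ for each $p\in[K]$. There are $dM/K$ of them.
\end{itemize}
All other weights are zero, so every check has total weight below $\Lambda$. The \emph{histogram} of an integer array under $\bm w$ assigns to each integer $v$ the total weight of the cells with $y_\alpha=v$. A \emph{profile} prescribes, for each check, a histogram $(\bar w_v)$ supported on $\{0,\dots,q-1\}$ with the correct total weight. An integer array \emph{matches} the profile if it has these histograms. Its entries then lie in $\{0,\dots,q-1\}$, and each sum $\sum_\alpha w_\alpha Y_\alpha=\sum_v\bar w_v\Lambda^v$ is determined by the profile.

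Every array with entries in $\{0,\dots,q-1\}$ matches one profile. By \eqref{eq:K}, the number of profiles is at most
\begin{equation}\label{eq:profiles}
(b+1)^{qDM/b}(K^d+1)^{qdM/K}\leq2^{\varepsilon n/2}.
\end{equation}
Hence we can afford to try all of them. By uniqueness of base-$\Lambda$ expansions, an integer array matches a profile if and only if the following quantity vanishes:
\begin{equation}\label{eq:Q}
Q\doteq\sum_{\text{checks }\bm w}\Bigl(\sum_\alpha w_\alpha Y_\alpha^{-1}-\sum_v\bar w_v\Lambda^{-v}\Bigr)^2 .
\end{equation}
Note that $Q$ involves only the reciprocals $Y_\alpha^{-1}$. This will let us verify the profile with one signal while computing with another.

\subsection{Product Forms}
A \emph{product form} on part $p$ is a linear form
\begin{equation}
\langle\zeta,\bm Y_p\rangle\doteq\sum_{\bm i,j}\zeta_0(j)\prod_{t=1}^D\zeta_t(i_t)\,Y_{p,\bm i,j},
\end{equation}
where the tables $\zeta_0,\dots,\zeta_D$ contain non-negative integers of $\mathcal O(n/\log^2n)$ bits. Its coefficients are therefore short.

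\begin{lemma}\label{lem:crt}
One can compute in polynomial time primes $\pi_1,\dots,\pi_S$ and a polynomial $F(\bm Y)$ with the following properties. It is a sum of $\mathcal O(\log^3n)$ terms, each a short integer times a product of at most $kq$ product forms. For every array with entries in $\{0,\dots,q-1\}$, its value is a short non-negative integer, and the number of violated clauses is $\sum_s(F\bmod\pi_s)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:crt}.
\end{IEEEproof}

There are only $2^{\mathcal O(\ell)}$ possible values of $F$. It thus suffices to guess a value $\hat F$ and test whether $F=\hat F$. A causal path cannot return to an earlier part, so we need a test in which no term has two factors on the same part.

\begin{lemma}\label{lem:multi}
Given a profile and a short integer $\hat F$, one can compute in polynomial time short integers $\gamma_u$, sets $\mathcal K_u\subseteq[K]$ and product forms, for $u\leq r=\mathcal O(\log^6n)$, such that every matching array satisfies
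\begin{align}
\Psi&\doteq(K!)^d\bigl(1-2(F-\hat F)^2\bigr)\nonumber\\
&=\sum_{u=1}^r\gamma_u\prod_{p\in\mathcal K_u}\langle\zeta^{u,p},\bm Y_p\rangle.\label{eq:Psi}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:multi}.
\end{IEEEproof}

The proof uses the moment checks to move a repeated factor to unused parts. Observe that $\Psi\geq1$ if $F=\hat F$, and $\Psi\leq-1$ otherwise.

\subsection{Sharing One Multiplication}
To evaluate \eqref{eq:Psi} part by part, we must multiply $r$ different numbers by $r$ different forms in the same cells. The line checks allow this with one multiplication per cell.

Fix distinct sets $\mathcal S_1,\dots,\mathcal S_r\subseteq[D]$ of size $\lfloor D/2\rfloor$, which exist because $r\leq\log^7n$. Given product forms $\zeta^1,\dots,\zeta^r$ on part $p$, split their coefficients into
\begin{equation}
\phi_u(\bm i)\doteq\prod_{t\in\mathcal S_u}\zeta_t^u(i_t),\quad
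\psi_u(\bm i,j)\doteq\zeta_0^u(j)\prod_{t\notin\mathcal S_u}\zeta_t^u(i_t).
\end{equation}

\begin{lemma}\label{lem:share}
There are short integers $E_{uv}$, computable in polynomial time from the forms and the profile, with the following property. Let $h_1,\dots,h_r\in\reals$ and $P_{\bm i}=2+\sum_v\phi_v(\bm i)h_v$. Then, for every matching array and every $u\in[r]$,
\begin{multline}\label{eq:share}
\sum_{\bm i,j}\psi_u(\bm i,j)P_{\bm i}Y_{p,\bm i,j}-E_{u0}-\sum_{v\in[r]\setminus\{u\}}E_{uv}h_v\\
=h_u\langle\zeta^u,\bm Y_p\rangle .
\end{multline}
\end{lemma}
\begin{IEEEproof}
The coefficient of $h_v$ in the first sum is $\sum_{\bm i,j}\psi_u\phi_vY_{p,\bm i,j}$. For $v=u$, this is $\langle\zeta^u,\bm Y_p\rangle$. For $v\neq u$, take $t\in\mathcal S_u\setminus\mathcal S_v$. Neither $\psi_u$ nor $\phi_v$ depends on $i_t$. Summing first over $i_t$ expresses the coefficient through line sums, which the profile prescribes; call the result $E_{uv}$. The constant term is handled in the same way with any $t\in\mathcal S_u$.
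\end{IEEEproof}

\section{Realization as a Causal Model}\label{sec:net}
It remains to perform the multiplications $P_{\bm i}Y_\alpha$ with about $m$ switches per cell, and to make the same switches penalize arrays that do not match the profile.

\subsection{Rows}
A \emph{segment} applies $m+2$ swaps to an upper and a lower wire. After the $t$-th swap, for $t\in[m+1]$, the upper wire is multiplied by $\Lambda^{2^{t-1}}$. After the last swap, the upper wire is multiplied by $\Lambda^{-q}$ and the lower wire by $\Lambda^{1-q}$.

Follow the two entering signals through the swaps. All of the exponents sum to zero, so the signals are multiplied by reciprocal powers of $\Lambda$. These powers lie in $[\Lambda^{-q},\Lambda^q]$. Call the segment \emph{straight} if an even number of its swaps are active. A straight segment acts as
\begin{equation}\label{eq:seg}
(U,V)\mapsto(\Lambda^sU,\Lambda^{-s}V),\qquad s\in\{-q,\dots,q-1\}.
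\end{equation}
Every such $s$ is attainable: the first $m+1$ bits select the binary digits of $s+q$, and the last bit fixes the parity.

A \emph{row} consists of $m+1$ segments in series, and starts from the pair $(P,1)$. Let $(U_j,V_j)$ be the pair leaving segment $j$. We then add $e_j-\rho$ to the upper wire, where $\rho>0$ is a small constant, $e_1,\dots,e_m$ are further inputs, and $e_{m+1}=0$. The row produces the wire
\begin{equation}\label{eq:score}
\score\doteq P+1-(U_{m+1}-\rho)-V_{m+1}-\rho\sum_{j=1}^{m+1}V_j .
\end{equation}
A setting of the row is \emph{valid} if all segments are straight and their exponents $s$ sum to zero. It then encodes $y_j$, the sum of the first $j$ exponents, for $j\in[m]$. By \eqref{eq:seg}, every vector in $\{0,\dots,q-1\}^m$ is encoded by a valid setting.

\begin{lemma}\label{lem:row}
Let $\Gamma=\Lambda^{q(m+1)}$. Suppose that $3/2\leq P\leq5/2$, that $0<\rho\leq1/(12(m+1)^2\Gamma^2)$, and that $|e_j|\leq\rho^2$ for all $j$.
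\begin{enumerate}
\item[(a)] In every setting, $|U_j|,|V_j|\leq3\Gamma$. For a given $j$, this uses the bound on $e_{j'}$ only for $j'<j$.
\item[(b)] In an invalid setting, $\score\leq-\rho/(4\Gamma)$.
\item[(c)] In a valid setting, $V_j=Y_j^{-1}$ and $|U_j-PY_j|\leq2m\Gamma\rho$ for $j\in[m]$, and $\score=-\sum_{j=1}^me_jY_j^{-1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:row}.
\end{IEEEproof}

Thus a valid row uses each $y_j$ three times. The upper wire multiplies by $Y_j$, the lower wire reports $Y_j^{-1}$, and the score multiplies by $Y_j^{-1}$. The last two are exact and do not depend on $P$, so together they can evaluate the quadratic penalty \eqref{eq:Q}.

\subsection{The Complete Network}
Fix a profile and a value $\hat F$. For each $(p,\bm i)$, split the $J$ cells into blocks of $m$, and assign one row to each block. We write $U_\alpha,V_\alpha,e_\alpha$ for the wires that belong to cell $\alpha$. The number of switches is
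\begin{equation}\label{eq:count}
\frac Mm(m+1)(m+2)\leq(1+\varepsilon/2+o(1))n .
\end{equation}
Give a row and its cells the \emph{color} $(p,\sum_ti_t\bmod b)$, and order the $Kb$ colors lexicographically. Distinct cells in one check have distinct colors. By assigning each non-constant monomial of \eqref{eq:Q} to its latest cell, we can write
\begin{equation}\label{eq:Qsplit}
Q=Q_0+\sum_\alpha Y_\alpha^{-1}Q_\alpha(\bm Y^{-1}),
\end{equation}
where $Q_0\geq0$ is a constant, and $Q_\alpha$ is affine in the entry at $\alpha$ and the entries at cells of earlier colors.

Apply Lemma \ref{lem:share} on each part $p$ to the forms $\zeta^{u,p}$, taking zero tables when $p\notin\mathcal K_u$. Denote the resulting quantities by $\phi_u^p,\psi_u^p,E_{uv}^p$. Let $W$ be a short power of two, the same for all guesses, that exceeds
\begin{itemize}
\item $M$, $r$ and $12(m+1)^2\Gamma^2$;
\item the magnitudes of all $\phi_u^p$, $\psi_u^p$, $E_{uv}^p$ and $\gamma_u$;
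\item the sum of the absolute coefficients of each $Q_\alpha$.
\end{itemize}
We use the four scales
\begin{equation}\label{eq:scales}
\xi=W^{-7},\quad\rho=\xi^{K+2},\quad\eta=\rho^2/W^2,\quad\omega=\eta/W .
\end{equation}

Start with the constant wires $h_u^0=\xi$ for $u\in[r]$. The rows indexed by $(p,\bm i)$ receive the inputs
\begin{equation}\label{eq:inputs}
P=2+\sum_v\phi_v^p(\bm i)h_v^{p-1},\qquad e_\alpha=\eta\,Q_\alpha(\bm V).
\end{equation}
If $p\notin\mathcal K_u$, set $h_u^p=\xi h_u^{p-1}$. Otherwise, set
\begin{multline}\label{eq:h}
h_u^p=\xi\Bigl(\sum_{\bm i,j}\psi_u^p(\bm i,j)U_{p,\bm i,j}-E_{u0}^p\\
-\sum_{v\in[r]\setminus\{u\}}E_{uv}^ph_v^{p-1}\Bigr).
\end{multline}
The value of the network is
\begin{equation}\label{eq:f}
f\doteq\sum_{\text{rows}}\score-\eta Q_0+\omega\sum_u\gamma_uh_u^K .
\end{equation}
A switch depends only on earlier switches of its row and on rows of earlier colors. The network is therefore acyclic, with $H=Kb(m+1)(m+2)=\mathcal O((\log\log n)^2)$ levels.

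\begin{lemma}\label{lem:net}
Every setting satisfies $|f|\geq\omega\xi^{K+1}/2$. Moreover, $f>0$ if and only if all rows are valid, the encoded array matches the profile, and $F=\hat F$. All coefficients of the network are short and computable in polynomial time.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:net}.
\end{IEEEproof}

The scales \eqref{eq:scales} make validity dominate the profile, and the profile dominate the test $F=\hat F$. We now obtain the reduction.

\begin{theorem}\label{thm:red}
Fix $k$, $c$ and $\varepsilon>0$. Given an integer $\tau\geq0$ and a $k$-CNF formula with $n$ variables and at most $cn$ clauses, for $n$ sufficiently large, one can compute in time $2^{\varepsilon n}$ a number $\Delta\geq2^{-n/\log n}$ and a list of well-conditioned instances with the following properties.
\begin{enumerate}
\item[(a)] All instances have the same number $N\in[n,(1+\varepsilon)n]$ of nodes, depth $\mathcal O((\log\log n)^2)$, $\mathcal N(1,1)$ noise, and weights of at most $n/\log n$ bits.
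\item[(b)] Each intervention in each instance has mean reward either at least $1+\Delta$, in which case we call it \emph{winning}, or at most $1-\Delta$.
\item[(c)] Some instance has a winning intervention if and only if some assignment violates at most $\tau$ clauses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Build the network for every profile and every integer $\hat F$ between $0$ and the bound $2^{\mathcal O(\ell)}$ on $F$ such that $\sum_s(\hat F\bmod\pi_s)\leq\tau$. By \eqref{eq:profiles}, this takes time $2^{\varepsilon n/2+o(n)}$. Apply Lemma \ref{lem:embed} to each network, with a common short power of two $\theta$, and put $\Delta=\theta^{H+1}\omega\xi^{K+1}/2$. The weights and $\Delta$ have $\mathcal O(H\ell)=o(n/\log n)$ bits. The number of nodes is at least $mM\geq n$, and at most $(1+\varepsilon)n$ by \eqref{eq:count}. Lemma \ref{lem:net} gives (b).

A winning intervention encodes an array with $F=\hat F$, which violates at most $\tau$ clauses by Lemma \ref{lem:crt}. Conversely, take an assignment that violates at most $\tau$ clauses. Its profile and its value of $F$ are among the guesses, and its array is encoded by a valid setting. In the corresponding instance, this setting is winning.
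\end{IEEEproof}

\section{Intervention Selection with Limited Computation}\label{sec:sel}
\subsection{Lower Bounds}
We first consider a single selection with a known model.

\begin{theorem}\label{thm:plan}
Assume SETH, and let $\beta<1$. No bounded-error algorithm with running time $2^{\beta N}\poly(N)$ finds an intervention whose mean reward is within $2^{-N/\log N}$ of the optimum, given a well-conditioned instance with parameters of at most $N$ bits. This remains true for $\mathcal N(1,1)$ noise and depth at most $C_\beta(\log\log N)^2$, for a constant $C_\beta$.
\end{theorem}
\begin{IEEEproof}
Choose $\varepsilon>0$ with $\beta'=\beta(1+\varepsilon)+3\varepsilon<1$, and let $k$ be given by SETH for $\beta'$. Sparsify a $k$-CNF formula and apply Theorem \ref{thm:red} with $\tau=0$. Since $\Delta\geq2^{-N/\log N}$, a successful run of the algorithm returns a winning intervention whenever one exists. Run it on all instances, evaluate the returned interventions exactly, and accept if one is winning. This never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $2/3$. The time is $\mathcal O(2^{\beta'n})$, a contradiction.
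\end{IEEEproof}

The index of CSL-UCB is the estimated reward plus an uncertainty bound, which vanishes together with the error covariances. A general procedure for maximizing this index therefore solves the problem in Theorem \ref{thm:plan}. A policy might try to avoid exact maximization altogether. The next theorem applies to every policy.

\begin{theorem}\label{thm:lower}
Assume SETH, and let $\beta,\delta\geq0$, $\kappa\geq1$ and $0<\lambda\leq1$. Suppose that a policy, possibly informed, has total running time at most $2^{\beta N}T^\kappa\poly(N,\log T)$ and regret
\begin{equation}
R_T\leq2^{\delta N}T^{1-\lambda}\poly(N,\log T)
\end{equation}
for all well-conditioned instances and all $T$. Then
\begin{equation}
\beta+\kappa\delta/\lambda\geq1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

The proof depends on $\Delta$ being $2^{-o(N)}$, so that a modest horizon reveals a winning intervention. Taking $\delta=0$ shows that any regret guarantee $\poly(N)T^{1-\lambda}$ requires $\beta\geq1$, whatever polynomial dependence on $T$ the running time has.

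\subsection{A Matching Policy}
For $\kappa=1$ and $\lambda=1/2$, the bound is attained by spreading a few exhaustive searches over many rounds.

\begin{theorem}\label{thm:upper}
For each $\beta\in[0,1]$, there is a policy that knows neither the graph nor the weights nor the variances, spends time $2^{\beta N}\poly(N,\log T)$ per round, and satisfies
\begin{equation}\label{eq:upper}
R_T\leq\Bigl(\sqrt T+\min\{T,2^{(1-\beta)N}\}\Bigr)\poly(N,\log T)
\end{equation}
on every well-conditioned instance.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

The minimum in \eqref{eq:upper} is at most $2^{(1-\beta)N/2}\sqrt T$. Under SETH, the attainable pairs of non-negative exponents for time $2^{\beta N}$ per round and regret $2^{\delta N}\sqrt T$ are thus exactly those with
\begin{equation}
\beta+2\delta\geq1 .
\end{equation}
At $\beta=0$, this gives $\delta=1/2$, the exponent of an unstructured bandit with $2^N$ arms. With polynomial time per round, even full knowledge of the causal model does not improve this worst-case exponent.

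\section{Conclusions}\label{sec:con}
We have shown that, under SETH, the exponential saving that causal structure gives in samples has no worst-case counterpart in computation. The factor $2^N$ in the selection step of CSL-UCB cannot be replaced by $2^{\beta N}$ for any $\beta<1$, even when the graph has no errors of either type. For well-conditioned models, we also determined the exponents with which time per round can be exchanged for regret of order $\sqrt T$.

Two limitations should be noted. Our gaps are $2^{-o(N)}$ but smaller than any inverse polynomial, so we do not exclude faster selection to within a constant additive error. Our graphs also have unbounded in-degree. Whether the base $2$ is necessary for constant accuracy, or for sparse graphs, remains open.

\appendices
\section{Proof of Lemma \ref{lem:crt}}\label{app:crt}
\begin{IEEEproof}
Let $G=\lceil\log^3n\rceil$ and $S=\lceil cn/G\rceil$. After repeating literals and adding dummy clauses that are never violated, we may index the clauses by $(g,s)\in[G]\times[S]$, each with exactly $k$ literals. Choose distinct primes $\pi_1,\dots,\pi_S$ in $(n,2n]$, which is possible by the prime number theorem. Their product $\Pi$ has $\mathcal O(n/\log^2n)$ bits.

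Fix $g\in[G]$ and $l\in[k]$. Let $\alpha_s=(p_s,\bm i_s,j_s)$ be the cell containing the variable of the $l$-th literal of clause $(g,s)$, chosen arbitrarily for a dummy clause. By the Chinese remainder theorem, there are tables with entries in $\{0,\dots,\Pi-1\}$ such that, modulo each $\pi_s$,
\begin{equation}
\zeta_t(v)\equiv\mathbb I(v=i_{s,t}),\quad\zeta_0^p(j)\equiv\mathbb I\bigl((p,j)=(p_s,j_s)\bigr).
\end{equation}
Let $A_{g,l}$ be the sum over $p\in[K]$ of the product forms on part $p$ with tables $\zeta_0^p,\zeta_1,\dots,\zeta_D$. Then $A_{g,l}\equiv Y_{\alpha_s}$ modulo $\pi_s$.

Since $\Lambda^q<n$, the numbers $\Lambda^0,\dots,\Lambda^{q-1}$ are distinct modulo $\pi_s$. There is therefore a polynomial of degree below $q$ over $\mathbb F_{\pi_s}$ whose value at $\Lambda^v$ is $1$ if the symbol $v$ falsifies the literal, and $0$ otherwise. For a dummy clause, take the zero polynomial. Combining coefficients over $s$ gives a polynomial $\chi_{g,l}$ with coefficients in $\{0,\dots,\Pi-1\}$. Define
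\begin{equation}
F\doteq\sum_{g=1}^G\prod_{l=1}^k\chi_{g,l}(A_{g,l}).
\end{equation}
Modulo $\pi_s$, this is the number of $g$ for which clause $(g,s)$ is violated. That number is at most $G<\pi_s$, so it equals $F\bmod\pi_s$. Expanding $F$ gives at most $Gq^kK^{kq}$ terms of the required form. Each term is a non-negative short integer on every array under consideration.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:multi}}\label{app:multi}
\begin{IEEEproof}
Expanding $1-2(F-\hat F)^2$ gives $\mathcal O(\log^6n)$ terms, each with at most $d$ product forms. Consider a term in which part $p$ occurs more than once, and let $\mathcal U$ be the set of parts that occur in it. The polynomial
\begin{equation}
g(z)=\prod_{p'\in\mathcal U\setminus\{p\}}\frac{z-p'}{p-p'}
\end{equation}
has degree below $d$, and $K!\,g$ has integer coefficients. The moment checks therefore prescribe $\sum_{p'}g(p')Y_{p',\bm i,j}$ for every $(\bm i,j)$. Since $g(p)=1$ and $g$ vanishes on the rest of $\mathcal U$, every matching array satisfies
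\begin{equation}
\langle\zeta,\bm Y_p\rangle=C_\zeta-\sum_{p'\notin\mathcal U}g(p')\langle\zeta,\bm Y_{p'}\rangle,
\end{equation}
where $K!\,C_\zeta$ is a short integer computed from the profile.

Substitute this identity for one of the factors on part $p$. This produces at most $K$ terms. In each of them, the number of factors minus the number of distinct parts has decreased by one, and the number of factors has not increased. After at most $d$ rounds, no term has a repeated part. The number of terms has grown by at most the constant factor $K^d$, and multiplication by $(K!)^d$ clears all denominators.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:row}}\label{app:row}
\begin{IEEEproof}
Fix any setting. Let $Y_j$ be the factor that the first $j$ segments apply to the signal that started on the upper wire. The other signal receives the factor $Y_j^{-1}$. Call $j$ \emph{upright} if the first signal is on the upper wire after segment $j$, and \emph{inverted} otherwise. Put $\Phi=Y_{m+1}$, which is a power of $\Lambda$. The setting is valid exactly when $\Phi=1$ and no index is inverted.

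Every factor accumulated over consecutive segments lies in $[1/\Gamma,\Gamma]$, and each added amount $e_j-\rho$ has magnitude at most $2\rho$. Hence, up to an error of at most $2m\Gamma\rho$ in each entry,
\begin{equation}\label{eq:UV}
(U_j,V_j)\approx\begin{cases}(PY_j,Y_j^{-1}),&j\text{ upright},\\(Y_j^{-1},PY_j),&j\text{ inverted}.\end{cases}
\end{equation}
Only the amounts added before segment $j$ enter this error, which proves (a).

The amount added after segment $j$ reaches the end of the row with the factor $g_j=\Phi/Y_j$ if $j$ is upright, and $g_j=Y_j/\Phi$ if $j$ is inverted. Both final wires have the same weight in the first part of \eqref{eq:score}, so we have exactly
\begin{multline}\label{eq:exact}
\score=(1-\Phi)(P-\Phi^{-1})\\+\sum_{j=1}^{m+1}\bigl[(\rho-e_j)g_j-\rho V_j\bigr].
\end{multline}

Suppose that $\Phi\neq1$. Then $\Phi\geq4$ or $\Phi\leq1/4$, and in both cases the first term is at most $-1$. The sum is at most $5(m+1)\Gamma\rho\leq1/2$. Thus $\score\leq-1/2\leq-\rho/(4\Gamma)$.

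Suppose next that $\Phi=1$. By \eqref{eq:UV}, an upright index contributes at most $(2m+1)\Gamma\rho^2$ to \eqref{eq:exact}. An inverted index contributes at most
\begin{equation}
-\rho(P-1)Y_j+(2m+1)\Gamma\rho^2 .
\end{equation}
If some index is inverted, it follows that
\begin{equation}
\score\leq-\frac{\rho}{2\Gamma}+2(m+1)^2\Gamma\rho^2\leq-\frac{\rho}{4\Gamma},
\end{equation}
which proves (b).

In a valid setting, nothing is ever added to the second signal. Hence $V_j=Y_j^{-1}=g_j$ exactly, and the terms in $\rho$ cancel in \eqref{eq:exact}. Together with \eqref{eq:UV}, this proves (c).
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:net}}\label{app:net}
\begin{IEEEproof}
We first show that, in every setting,
\begin{equation}\label{eq:inv}
\begin{gathered}
|h_u^p|\leq W^{-3},\qquad|P-2|\leq1/2,\\
|U_\alpha|,|V_\alpha|\leq W,\qquad|e_\alpha|\leq\rho^2 .
\end{gathered}
\end{equation}
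We use induction in the order in which the wires are defined, starting from $h_u^0=W^{-7}$. By \eqref{eq:inputs}, $|P-2|\leq rW\cdot W^{-3}\leq1/2$. Since $\rho\leq1/W$, Lemma \ref{lem:row}(a) applies and gives $|U_\alpha|,|V_\alpha|\leq3\Gamma\leq W$. Then $|e_\alpha|\leq\eta W^2=\rho^2$. Finally, \eqref{eq:h} gives $|h_u^p|\leq\xi(W^3+W+1)\leq W^{-3}$. This proves \eqref{eq:inv}. In particular, Lemma \ref{lem:row} applies to all rows, and $Z\doteq\sum_u\gamma_uh_u^K$ satisfies $|Z|\leq1$.

\emph{Some row is invalid.} That row has score at most $-\rho/W$, and the other invalid rows have negative scores. The valid rows contribute at most $M\Gamma\rho^2$ in total. Since $Q_0\geq0$,
\begin{equation}
f\leq-\rho/W+W^2\rho^2+\omega\leq-\omega .
\end{equation}

\emph{All rows are valid, but the array does not match.} Whenever all rows are valid, Lemma \ref{lem:row}(c) and \eqref{eq:Qsplit} give the identity
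\begin{equation}\label{eq:fQ}
f=-\eta Q+\omega Z .
\end{equation}
Every encoded entry satisfies $|y_\alpha|\leq mq$, so each expression squared in \eqref{eq:Q} is an integer multiple of $1/\Gamma$. One of them is non-zero. Hence $Q\geq\Gamma^{-2}\geq2/W$ and $f\leq-\omega$.

\emph{All rows are valid and the array matches.} Now $f=\omega Z$ by \eqref{eq:fQ}. Put $A_u^p=\langle\zeta^{u,p},\bm Y_p\rangle$ for $p\in\mathcal K_u$, and $A_u^p=1$ otherwise. Then $|A_u^p|\leq W^4$, so $\xi|A_u^p|\leq1$. By Lemma \ref{lem:row}(c), $|U_\alpha-PY_\alpha|\leq W\rho$. Comparing \eqref{eq:h} with \eqref{eq:share}, we obtain
\begin{equation}
|h_u^p-\xi A_u^ph_u^{p-1}|\leq\xi W^3\rho\leq\rho .
\end{equation}
After $K$ steps, $|h_u^K-\xi^{K+1}\prod_pA_u^p|\leq K\rho$. By \eqref{eq:Psi},
\begin{equation}
|Z-\xi^{K+1}\Psi|\leq rWK\rho\leq W^3\xi^{K+2}\leq\xi^{K+1}/2 .
\end{equation}
Thus $f\geq\omega\xi^{K+1}/2$ if $F=\hat F$, and $f\leq-\omega\xi^{K+1}/2$ otherwise.

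It remains to bound the coefficients, regarding the switch outputs as free variables. A swap only adds $\pm z$ to a wire. A lower wire is therefore a combination of $1$ and the switch outputs of its own row, with coefficients $\pm\Lambda^s$ for bounded integers $s$. Hence every $e_\alpha$ has short coefficients. An upper wire is a combination of the same kind that also involves $P$, $\rho$ and the $e_\alpha$ of its row. By \eqref{eq:inputs} and \eqref{eq:h}, passing from $h^{p-1}$ to $h^p$ takes a bounded number of nested linear combinations with short coefficients. Since $K$ is constant, all wires have short coefficients, and these can be computed in polynomial time.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Suppose that $\beta+\kappa\delta/\lambda<1$. Choose a rational $s>\delta/\lambda$ with $\beta_1\doteq\beta+\kappa s<1$, and choose $\varepsilon>0$ with $\beta_2\doteq\beta_1(1+\varepsilon)+3\varepsilon<1$. Fix any $k$. Sparsify a $k$-CNF formula and apply Theorem \ref{thm:red} with $\tau=0$.

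On each instance, simulate the policy with horizon $T=2^{\lceil sN\rceil}$. The parameters are known to the simulator. It can therefore generate each rounded Gaussian observation in time $\poly(N)$, within total variation distance $1/(10T)$. Evaluate the mean reward of each selected intervention exactly, and accept if one is winning. An unsatisfiable formula is never accepted.

If the formula is satisfiable, some instance has a winning intervention. On that instance, for large $n$,
\begin{equation}
R_T/T\leq2^{-(\lambda s-\delta)N}\poly(N)\leq\Delta/5,
\end{equation}
because $\Delta\geq2^{-N/\log N}$. A run that never selects a winning intervention incurs regret at least $2\Delta T$. By Markov's inequality, such a run has probability at most $1/10$. The simulation therefore accepts with probability at least $4/5$. Its total time is $2^{2\varepsilon n}2^{\beta_1N}\poly(n)=\mathcal O(2^{\beta_2n})$. Since $\beta_2$ does not depend on $k$, this contradicts SETH.
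\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{IEEEproof}
Let $\bm v_i(a_i)$ be column $i$ of $\bm I-\bm B_{\bm a}$. The precision matrix $\bm\Theta_{\bm a}$ of the observation satisfies
\begin{align}
\bm\Theta_{\bm a}&=\sum_i\sigma_i^{-2}\bm v_i(a_i)\bm v_i(a_i)^\top,\\
\bm\Theta_{\bm a}\bm\mu_{\bm a}&=\sum_i\sigma_i^{-2}\nu_i\bm v_i(a_i).
\end{align}
Each summand depends on one bit. Both quantities are therefore linear functions of the vector $(1,\bm a)$. For a well-conditioned instance, the eigenvalues of $\bm\Theta_{\bm a}$ lie in $[1/16,9]$, and $\lVert\bm\mu_{\bm a}\rVert_2\leq2\sqrt N$.

Any non-empty set $\mathcal A$ of interventions has a \emph{spanner} \cite{awerbuch2008}: at most $N+1$ members such that, for every $\bm a\in\mathcal A$, the vector $(1,\bm a)$ is a linear combination of their vectors with coefficients in $[-2,2]$. To find one, start from any basis among these vectors, and exchange a basis vector for any vector whose corresponding coefficient exceeds $2$ in magnitude. Each exchange multiplies the Gram determinant by more than $4$. This determinant is a positive integer of size at most $(N+1)^{N+1}$, so the search takes time $2^N\poly(N)$.

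The policy starts with $\mathcal A_1=\{0,1\}^N$. In phase $j$, it plays each member of a spanner of $\mathcal A_j$ for
\begin{equation}
n_j=\lceil CN^44^j\log(2T)\rceil
\end{equation}
rounds, where $C$ is a large absolute constant. It estimates $\bm\Theta_{\bm a}$ and $\bm\Theta_{\bm a}\bm\mu_{\bm a}$ on the spanner from the sample means and covariances, extends these estimates linearly to $\mathcal A_j$, and solves for $\hat{\bm\mu}_{\bm a}$. If a required inverse does not exist, the estimate is set to zero. The set $\mathcal A_{j+1}$ consists of the interventions whose estimated reward is within $2^{1-j}$ of the largest one.

For a Gaussian vector whose covariance has bounded norm, $\mathcal O((N+\log(1/p))/u^2)$ samples give the mean and covariance within $u\leq1$ in Euclidean and operator norm, with probability $1-p$ \cite{vershynin2018}. Thus, with probability at least $1-1/T$, all these errors in all completed phases are at most $u_j=c_02^{-j}N^{-3/2}$, where $c_0\to0$ as $C\to\infty$. Rounding to $\poly(N,\log T)$ bits can be absorbed in $u_j$.

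On this event, the errors in $\bm\Theta_{\bm a}$ and $\bm\Theta_{\bm a}\bm\mu_{\bm a}$ are $\mathcal O(u_j)$ and $\mathcal O(\sqrt Nu_j)$ on the spanner. Linear extension multiplies them by at most $2(N+1)$. Solving for the mean gives
\begin{equation}
\lVert\hat{\bm\mu}_{\bm a}-\bm\mu_{\bm a}\rVert_2=\mathcal O(N^{3/2}u_j)\leq2^{-j}
\end{equation}
throughout $\mathcal A_j$. Hence an optimal intervention is never removed, and every member of $\mathcal A_{j+1}$ has gap at most $2^{2-j}$. Phase $j$ begins only if $4^{j-1}\leq T$. Summing over phases, the sampling rounds contribute regret $\sqrt T\poly(N,\log T)$. Every gap is at most $4\sqrt N$, so the failure event contributes at most $4\sqrt N$.

The computation preceding each phase takes time $2^N\poly(N,\log T)$. Spread it over $\lceil2^{(1-\beta)N}\rceil$ rounds, and play $\bm a=\bm0$ in the meantime. This respects the time budget. There are $\mathcal O(\log(2T))$ phases and at most $T$ rounds in all, so these rounds contribute $\min\{T,2^{(1-\beta)N}\}\poly(N,\log T)$, which proves \eqref{eq:upper}.
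\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{lattimore2016} F. Lattimore, T. Lattimore, and M. D. Reid, ``Causal bandits: Learning good interventions via causal inference,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{varici2023} B. Var{\i}c{\i}, K. Shanmugam, P. Sattigeri, and A. Tajer, ``Causal bandits for linear structural equation models,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{yan2024} Z. Yan and A. Tajer, ``Linear causal bandits: Unknown graph and soft interventions,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2411.02383.
\bibitem{peng2024} C. Peng, D. Zhang, and U. Mitra, ``Asymmetric graph error control with low complexity in causal bandits,'' arXiv:2408.11240, 2024.
\bibitem{shahverdi2026} M. Shahverdikondori, J. Etesami, and N. Kiyavash, ``Graph learning is suboptimal in causal bandits,'' in \emph{Proc. AISTATS}, 2026, arXiv:2510.16811.
\bibitem{poljak1993} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.
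\bibitem{alon2006} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol. 35, no. 4, 2006.
\bibitem{wang2022} Z. Wang, G. Prakriya, and S. Jha, ``A quantitative geometric approach to neural-network smoothness,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{li2026} P. Li, ``Common-DAG support from targeted covariance changes under confounding,'' arXiv:2611.15052, 2026.
\bibitem{cygan2016} M. Cygan \emph{et al.}, ``On problems as hard as CNF-SAT,'' \emph{ACM Trans. Algorithms}, vol. 12, no. 3, 2016.
\bibitem{williams2018} R. Williams, ``On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity,'' in \emph{Proc. SODA}, 2018.
\bibitem{chen2018} L. Chen, ``On the hardness of approximate and exact (bichromatic) maximum inner product,'' in \emph{Proc. CCC}, 2018.
\bibitem{schonhage1981} A. Sch\"onhage, ``Partial and total matrix multiplication,'' \emph{SIAM J. Comput.}, vol. 10, no. 3, 1981.
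\bibitem{ishai2004} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. STOC}, 2004.
\bibitem{bental2001} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, no. 2, 2001.
\bibitem{lattimore2020} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{awerbuch2008} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, no. 1, 2008.
\bibitem{bravo2023} G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, and R. Silva, ``Intervention generalization: A view from factor graph models,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{ip2001} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol. 62, no. 2, 2001.
\bibitem{ipz2001} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
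\bibitem{vershynin2018} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
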